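\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Local bounds for many measures of association]{Local bounds for bivariate copulas with many prescribed measures of association: The exact order of effectiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The value of a measure of concordance confines a bivariate copula to a band between two local bounds, and the volume of the band tells how effective the measure is. We determine how small the band can be made by prescribing $n$ quantities at once. Any $n$ continuous functionals leave, for some of their joint values, a volume of at least a constant times $(\log n)^2/n$. This order is attained by $n$ values of the copula. It is also the exact order for weak measures of concordance on symmetric copulas, and for measures of concordance on symmetric and radially symmetric copulas with nonzero Gini's gamma. For continuous affine functionals we also treat each individual copula $C$. The least volume, divided by $(\log n)^2/n$, lies asymptotically between two absolute multiples of $(\int\sqrt c)^2$, where $c$ is the density of the absolutely continuous part of $C$. So affine functionals can beat the order $(\log n)^2/n$ at $C$ exactly when $C$ is singular.
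\end{abstract}

\keywords{Copula; measures of concordance; local bounds; effectiveness; Riesz product; waist inequality}
\subjclass[2020]{Primary: 62H05; Secondary: 62H20, 60E15, 41A46}

\maketitle

\section{Introduction}

Dependence between two random variables is often reported through a few coefficients. One way to judge such a report is to find the pointwise infimum and supremum of all copulas that agree with it. These \emph{local bounds} were computed for Kendall's tau and Spearman's rho in \cite{NQRU}. Nelsen and \'Ubeda-Flores \cite{NU} added Blomqvist's beta and ranked the three measures by their \emph{effectiveness}, the proportion of the volume between the Fr\'echet--Hoeffding bounds that the local bounds remove. Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO} settled the cases of Spearman's footrule and Gini's gamma. By their Table~1, either measure removes less than six percent of the volume when its value is zero.

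The obvious remedy is to report more coefficients, and we ask how far it can go. Tankov \cite{Tan} gave bounds for one arbitrary monotone continuous functional, and for prescribed values of the copula on a set. Recent work on several measures at once, such as \cite{FKMORS,KLMS}, describes their possible joint values. We know of no earlier lower estimate for the volume left by $n$ arbitrary coefficients.

We denote by $\CC$ the compact convex set of bivariate copulas with the uniform metric, by $\mu_C$ the measure of a copula $C$, and by $W,\Pi,M$ the copulas $\max\{0,u+v-1\}$, $uv$, $\min\{u,v\}$. We put $C^t(u,v)=C(v,u)$, $C^{\sigma_1}(u,v)=v-C(1-u,v)$, $C^{\sigma_2}(u,v)=u-C(u,1-v)$ and $\widehat C=(C^{\sigma_1})^{\sigma_2}$. It is convenient to let $\II=[0,1)$. The Lebesgue measure of a set $A$ is $|A|$, unmarked integrals are Lebesgue integrals over $\II^2$, and logarithms are to base $2$.

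Our first main result, Theorem~\ref{thm:main}, says that the best effectiveness that $n$ continuous functionals can guarantee is
\[
1-\Theta\left(\frac{(\log n)^2}{n}\right).
\]
The obstruction uses continuity only, so it covers Kendall's tau and all other nonlinear measures of concordance. On classes of copulas with suitable symmetries the order is attained by systems of weak or proper measures of concordance that extend Spearman's footrule or Gini's gamma, respectively. The second main result, Theorem~\ref{thm:local}, concerns continuous affine functionals, such as rho, beta, the footrule and gamma. For them the obstruction is present at every copula that is not singular, even if the functionals are chosen with that copula in mind, and its size is governed by the Hellinger affinity between the copula and $\Pi$.

The tools have the following origins. The upper estimates use the classical sparse grids of hyperbolic cross approximation (see \cite{DTU}). Riesz products of Haar functions go back to Hal\'asz \cite{Hal} and Temlyakov \cite{Tem}, and Bilyk and Feldheim \cite{BF} showed that they generate all binary nets. Lower estimates for continuous information usually come from the Borsuk--Ulam theorem \cite{DHM}, which gives two objects with the same data. We use Gromov's waist inequality \cite{Gro,Kla} instead. It gives a large set of copulas with the same data, and we use a second Riesz product to locate, for each of many such copulas, the points where it is unusually large or small.

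Sections~2 and~3 collect the preliminaries. Continuous functionals are treated in Section~4 and affine ones in Section~5. Section~6 compares the results and explains the role of their assumptions.

\section{Preliminaries on measures of concordance and local bounds}

We use the terminology of \cite{KKMO}. A \emph{measure of concordance} is a map $\kappa:\CC\to[-1,1]$ such that
\begin{enumerate}[(C1)]
\item $\kappa(C^t)=\kappa(C)$;
\item $\kappa(C)\leqslant\kappa(D)$ whenever $C\leqslant D$;
\item $\kappa(M)=1$;
\item $\kappa(C^{\sigma_1})=\kappa(C^{\sigma_2})=-\kappa(C)$;
\item $\kappa$ is continuous.
\end{enumerate}
For a \emph{weak measure of concordance}, (C4) is replaced by $\kappa(\Pi)=0$. Spearman's footrule and Gini's gamma are
\[
\phi(C)=6\int_0^1C(t,t)\,dt-2,\qquad
\gamma(C)=4\int_0^1\bigl(C(t,t)+C(t,1-t)\bigr)dt-2 .
\]
The first is a weak measure of concordance with range $[-\frac12,1]$, and the second is a measure of concordance. By \cite[\S7]{KKMO},
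\begin{equation}\label{eq:betagamma}
C(\tfrac12,\tfrac12)=\tfrac12\quad\text{implies}\quad\gamma(C)\geqslant\tfrac12 .
\end{equation}

Let $\DD\subseteq\CC$, $\kappa:\DD\to\RR^n$ and $k\in\kappa(\DD)$. The local bounds $\underline K_k$ and $\overline K_k$ are the pointwise infimum and supremum of $\{C\in\DD\mid\kappa(C)=k\}$. They are Lipschitz functions. We write
\[
V^{\DD}_\kappa(k)=\int\bigl(\overline K_k-\underline K_k\bigr),\qquad
m^{\DD}_\kappa(k)=1-6V^{\DD}_\kappa(k),
\]
and omit the superscript if $\DD=\CC$. For $n=1$, the function $m_\kappa$ is the effectiveness studied in \cite{NU} and \cite[\S6]{KKMO}. Besides $\CC$ we consider the classes
\[
\cE=\{C\in\CC\mid C=C^t\},\qquad
\cS=\{C\in\CC\mid C=C^t=\widehat C,\ \gamma(C)\neq0\}.
\]

We need two facts about a standard Gaussian vector $X$ in Euclidean space $\RR^N$. The first is the waist inequality.

\begin{theorem}[Gromov \cite{Gro}; see {\cite[Theorem 1.1]{Kla}}]\label{thm:waist}
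Let $1\leqslant n\leqslant N$, let $F:\RR^N\to\RR^n$ be continuous, and let $Z$ be a standard Gaussian vector in $\RR^n$. Then $F$ has a fibre $Y$ such that $\PP(\dist(X,Y)\leqslant r)\geqslant\PP(|Z|\leqslant r)$ for all $r>0$.
\end{theorem}

In particular, $Y$ is nonempty and $\EE\dist(X,Y)\leqslant\sqrt n$. The second fact is that
\begin{equation}\label{eq:poincare}
\PP(X\in G)\geqslant\tfrac12\quad\text{implies}\quad\EE\dist(X,G)\leqslant1 .
\end{equation}
Indeed, $\delta=\dist(X,G)$ satisfies $(\EE\delta)^2\leqslant\frac12\EE\delta^2$ by the Cauchy--Schwarz inequality. So $(\EE\delta)^2\leqslant\operatorname{Var}\delta$, which is at most $1$ by the Gaussian Poincar\'e inequality.

\section{Preliminaries on dyadic rectangles}

Dyadic intervals are closed on the left and open on the right, and a dyadic rectangle is a product of two of them. Let $\cR_\ell$ be the family of dyadic rectangles in $\II^2$ of area $2^{-\ell}$. Such a rectangle has \emph{type} $i\in\{0,\dots,\ell\}$ if its first side has length $2^{-i}$. The rectangles of each type partition $\II^2$, so $\cR_\ell$ has
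\[
N(\ell)=(\ell+1)2^\ell
\]
members. Note that $N(\ell+1)\leqslant4N(\ell)$.

\begin{lemma}\label{lem:cover}
Let $\ell\geqslant1$ and let $\mu$ be a signed measure on $\II^2$ with finite total variation $\|\mu\|$. Put
\[
\Delta_\ell\mu=\sum_{R\in\cR_{\ell-1}}|\mu|(R)\,\one_R .
\]
There is a step function $L_\ell\mu$, determined by the numbers $\mu(R)$, $R\in\cR_\ell$, such that
\[
\bigl|\mu([0,a)\times[0,b))-L_\ell\mu(a,b)\bigr|\leqslant\Delta_\ell\mu(a,b).
\]
If $\mu\geqslant0$, then the difference on the left is nonnegative and $\Delta_\ell\mu$ is determined by the same numbers. If $\int_Rg=|R|$ for all $R\in\cR_{\ell-1}$, then $\int g\,\Delta_\ell\mu=\ell\,2^{1-\ell}\|\mu\|$.
\end{lemma}

\begin{proof}
Let $I_i\ni a$ and $J_i\ni b$ be dyadic intervals of length $2^{-i}$. The interval $[0,a)$ is the disjoint union of $[0,a)\cap I_\ell$ and some of the intervals $I_i'=I_{i-1}\setminus I_i$, $1\leqslant i\leqslant\ell$. The product of the first piece with $[0,b)$ lies in $I_{\ell-1}\times J_0$. The set $I_i'\times[0,b)$ consists of members of $\cR_\ell$ of type $i$ and a subset of $I_{i-1}\times J_{\ell-i}$. Thus $[0,a)\times[0,b)$ is a disjoint union of members of $\cR_\ell$ and a remainder, which is covered by the members of $\cR_{\ell-1}$ containing $(a,b)$. Let $L_\ell\mu(a,b)$ be the total $\mu$-measure of the members of $\cR_\ell$ in this union. This gives the pointwise claims. The last claim holds because $\cR_{\ell-1}$ consists of $\ell$ partitions.
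\end{proof}

Let $r_j(u)$ be $1$ or $-1$ according as the $j$th binary digit of $u$ is $0$ or $1$. For a dyadic rectangle $R$ with sides $2^{-i}$ and $2^{-j}$ we define
\begin{align*}
h_R(u,v)&=\one_R(u,v)\,r_{i+1}(u)\,r_{j+1}(v),\\
e_R(u,v)&=h_R(u,v)\,r_{i+2}(u)\,r_{j+2}(v).
\end{align*}
The Haar function $h_R$ is constant on the four \emph{quarters} of $R$, obtained by halving both sides. A dyadic rectangle is a quarter of at most one dyadic rectangle. For $\theta,\varepsilon\in[-1,1]^{\cR_\ell}$ we form the Riesz products
\[
f_\theta=\prod_{R\in\cR_\ell}(1+\theta_Rh_R),\qquad
g_\varepsilon=\prod_{R\in\cR_\ell}(1+\varepsilon_Re_R).
\]
An integrable function on $\II^2$ has \emph{zero margins} if its integrals over almost all horizontal and vertical lines vanish.

\begin{lemma}\label{lem:riesz}
Let $\theta,\theta',\varepsilon\in[-1,1]^{\cR_\ell}$.
\begin{enumerate}[(a)]
\item The function $f_\theta$ is the density of a copula $B_\theta$.
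\item We have $g_\varepsilon\geqslant0$, and $\int_Qg_\varepsilon=|Q|$ for every dyadic rectangle with $|Q|\geqslant2^{-\ell}$.
\item We have $|B_\theta-B_{\theta'}|\leqslant2^{-\ell-2}\sum_{R\in\cR_\ell}|\theta_R-\theta'_R|\,\one_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $s\geqslant2$ distinct members of $\cR_\ell$ have a nonempty intersection $P$. Their first sides have distinct lengths, and so do their second sides. In each variable, therefore, only one of the $s$ digit functions is nonconstant on $P$. Hence the product of the $s$ Haar functions is $\pm h_P$, and $|P|\leqslant2^{-\ell-1}$. It follows that $f_\theta-1-\sum\theta_Rh_R$ is a linear combination of functions $h_P$ with $|P|\leqslant2^{-\ell-1}$. Haar functions have zero margins and $f_\theta\geqslant0$, so (a) holds.

For a dyadic rectangle $Q$ we have $\int_Qh_P=0$ unless $Q$ lies in a quarter of $P$. Consequently
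\begin{equation}\label{eq:mass}
\int_Qf_\theta=|Q|+\sum_{R\in\cR_\ell}\theta_R\int_Qh_R\qquad\text{if }|Q|\geqslant2^{-\ell-2},
\end{equation}
and the sum vanishes if $|Q|>2^{-\ell-2}$. The function $e_R$ is a signed sum of the Haar functions of the four quarters of $R$. So $g_\varepsilon$ is a product of the form $f_\theta$ with $\ell+2$ in place of $\ell$, and \eqref{eq:mass} gives (b).

The value $B_\theta(p)$ is affine in each $\theta_R$. Its slope is the integral of $h_Rf_{\theta^0}$ over the lower left quadrant at $p$, where $\theta^0$ is $\theta$ with $\theta_R$ replaced by $0$. The function $h_Rf_{\theta^0}$ is a difference of two copula densities, so its integrals over the four quadrants at $p$ have the same absolute value. If $p\notin R$, one quadrant misses $R$ and the slope is zero. If $p\in R$, one quadrant meets $R$ within a single quarter $Q$, and $\int_Qf_{\theta^0}=2^{-\ell-2}$ by \eqref{eq:mass}. Changing one coordinate at a time gives (c).
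\end{proof}

The next identity says that $g_\varepsilon$ concentrates where $B_\theta$ is large, provided that $\varepsilon$ is positively correlated with $\theta$. On average, however, it gives the same weight to all points.

\begin{lemma}\label{lem:test}
Let $(\theta_R,\varepsilon_R)$, $R\in\cR_\ell$, be independent random pairs in $[-1,1]^2$ with $\EE\theta_R=\EE\varepsilon_R=0$ and $\EE\theta_R\varepsilon_R=t$. Then $\EE f_\theta=\EE g_\varepsilon=1$ pointwise, and
\[
\EE\int(B_\theta-\Pi)\,g_\varepsilon=\frac t{64}\,N(\ell)\,4^{-\ell}.
\]
\end{lemma}

\begin{proof}
The first claim follows from independence. Let $\chi_i(u,a)$ equal $r_{i+1}(u)r_{i+1}(a)r_{i+2}(a)$ if $u$ and $a$ share their first $i$ digits, and $0$ otherwise. Independence also gives
\[
\EE\bigl[f_\theta(u,v)g_\varepsilon(a,b)\bigr]=\prod_{i=0}^\ell\bigl(1+t\,\chi_i(u,a)\chi_{\ell-i}(v,b)\bigr).
\]
We expand the product and integrate over $u\leqslant a$, $v\leqslant b$. The constant term contributes $\int\Pi=\EE\int\Pi g_\varepsilon$. A nonempty set $A\subseteq\{0,\dots,\ell\}$ of indices contributes $t^{\#A}$ times a product of an integral in $(u,a)$ and an integral in $(v,b)$.

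Let $i=\max A$. Where $\chi_i\neq0$ we have $r_{j+1}(u)=r_{j+1}(a)$ for all $j<i$. Integration in $u$ thus shows that the first integral is
\begin{equation}\label{eq:walsh}
\int_0^1\dist(a,2^{-i}\mathbb Z)\,r_{i+1}(a)\prod_{j\in A}r_{j+2}(a)\,da .
\end{equation}
The binary expansion of $a$ yields
\[
\dist(a,2^{-i}\mathbb Z)\,r_{i+1}(a)=2^{-i-2}r_{i+1}(a)-\sum_{q\geqslant i+2}2^{-q-1}r_q(a).
\]
The functions $r_q$ are independent with mean zero. So \eqref{eq:walsh} is $0$ if $\#A\geqslant2$, and it is $-2^{-i-3}$ if $A=\{i\}$. In the latter case the second integral is $-2^{-(\ell-i)-3}$ by the same computation. The nonempty sets therefore contribute $t(\ell+1)2^{-\ell-6}$ in total.
\end{proof}

\section{Local bounds for continuous functionals}

In this section we find the order of the volume in the worst case. We prove the lower estimate in a form that will also serve in Section~5. For Theorem~\ref{thm:main} alone, one may take below $C=\Pi$, a single square $S_1=\II^2$, $G=\RR^N$ and $\zeta^1_z=0$.

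Fix a copula $C$, disjoint dyadic squares $S_1,\dots,S_d$, numbers $c_j>0$ and integers $\ell_j$. Let $A_j:S_j\to\II^2$ be the affine bijection that is increasing in each coordinate. Put
\[
N_j=N(\ell_j),\qquad N=\sum_jN_j,\qquad w_j=c_j|S_j|^2\,4^{-\ell_j}.
\]
For functions $\varphi^1,\dots,\varphi^d$ with zero margins, let $C[\varphi^1,\dots,\varphi^d]$ be the distribution function of the signed measure obtained by adding to $\mu_C$ the density $c_j\,\varphi^j\circ A_j$ on each $S_j$. It equals $C$ outside the squares, and
\begin{equation}\label{eq:patch}
C[\varphi^1,\dots,\varphi^d](p)=C(p)+c_j|S_j|\int_0^a\!\!\int_0^b\varphi^j
\quad\text{if }p\in S_j,\ A_jp=(a,b).
\end{equation}
We write $x\in\RR^N$ as $(x^1,\dots,x^d)$ with $x^j\in\RR^{\cR_{\ell_j}}$. The truncation $\psi(s)=\max\{-1,\min\{s,1\}\}$ and the sign function act on vectors coordinatewise.

\begin{proposition}\label{prop:key}
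Suppose that $\ell_j\geqslant24$ and $w/4\leqslant w_j\leqslant w$ for all $j$, and that $1\leqslant n\leqslant2^{-23}N$. Let $\DD\subseteq\CC$ be closed and convex, and let $G\subseteq\RR^N$ be a Borel set with $\PP(X\in G)\geqslant\frac12$. Suppose that for every $z\in G$ there are functions $\zeta_z^j$ with zero margins such that
\[
D_z:=C\bigl[(f_{\psi(z^j)}-1+\zeta_z^j)_{j=1}^d\bigr]\in\DD
\quad\text{and}\quad
\sum_jN_j\|\zeta_z^j\|_1\leqslant2^{-35}N .
\]
Then every continuous $\kappa:\DD\to\RR^n$ takes a value $k$ with $V_\kappa^{\DD}(k)\geqslant2^{-9}Nw$.
\end{proposition}

\begin{proof}
\emph{A large fibre.} Choose a dense sequence $z_1,z_2,\dots$ in $G$. For $y\in\RR^N$ let $(\pi_s(y))_s$ be the probability vector proportional to
\[
2^{-s}\max\{0,\,1+\dist(y,G)-|y-z_s|\}.
\]
These terms are continuous in $y$, at most $2^{-s}$, and not all zero. So
\[
D(y)=\sum_s\pi_s(y)D_{z_s}\in\DD
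\quad\text{and}\quad
\zeta^j(y)=\sum_s\pi_s(y)\zeta^j_{z_s}\in L^1
\]
depend continuously on $y$, and $\sum_jN_j\|\zeta^j(y)\|_1\leqslant2^{-35}N$.

Let $F(y)$ consist of the vector $\kappa(D(y))$ and all the numbers $\int_R\zeta^j(y)$ with $R\in\cR_{\ell_j-23}$. It has $n'\leqslant n+2^{-23}N\leqslant2^{-22}N$ coordinates. Let $Y$ be the fibre of $F$ given by Theorem~\ref{thm:waist}, and let $k$ be the value of $\kappa(D(y))$ on $Y$. Then
\begin{equation}\label{eq:between}
\underline K_k\leqslant D(y)\leqslant\overline K_k\qquad\text{for all }y\in Y.
\end{equation}
Identify integrable functions with signed measures. The function $L_{\ell_j-23}\zeta^j(y)$ of Lemma~\ref{lem:cover} is the same for all $y\in Y$, and we call it $L^j$. For $x\in\RR^N$ define functions on $S=\bigcup_jS_j$ by setting, on $S_j$,
\begin{align*}
K^0&=C+c_j|S_j|\,L^j\circ A_j,\\
P_x&=c_j|S_j|\,(B_{\psi(x^j)}-\Pi)\circ A_j,\\
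g_x^\pm&=g_{\pm\sgn x^j}\circ A_j .
\end{align*}

\emph{Approximation within the fibre.} By Lemma~\ref{lem:riesz}(b) and (c), for all $x,z\in\RR^N$,
\begin{equation}\label{eq:lip}
\int_S|P_z-P_x|\,g_x^\pm\leqslant\frac14\sum_jw_j\|z^j-x^j\|_1\leqslant\frac w4\sqrt N\,|z-x| .
\end{equation}
By \eqref{eq:patch}, Lemma~\ref{lem:cover} and Lemma~\ref{lem:riesz}(b), for all $y\in Y$,
\begin{equation}\label{eq:err}
\begin{split}
\int_S\Bigl|D(y)-K^0-\sum_s\pi_s(y)P_{z_s}\Bigr|\,g_x^\pm
&\leqslant\sum_jc_j|S_j|^2(\ell_j-23)2^{24-\ell_j}\|\zeta^j(y)\|_1\\
&\leqslant2^{24}\sum_jw_jN_j\|\zeta^j(y)\|_1\leqslant2^{-11}Nw .
\end{split}
\end{equation}
Given $x$, let $y$ be a point of the closed set $Y$ nearest to $x$. If $\pi_s(y)>0$, then
\[
|z_s-x|\leqslant|x-y|+1+\dist(y,G)\leqslant2\dist(x,Y)+\dist(x,G)+1=:r(x).
\]
So \eqref{eq:lip} and \eqref{eq:err} give
\[
\int_S|D(y)-K^0-P_x|\,g_x^\pm\leqslant\frac w4\sqrt N\,r(x)+2^{-11}Nw=:\delta(x).
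\]
Together with \eqref{eq:between} this yields two inequalities that no longer involve $y$:
\begin{equation}\label{eq:two}
\begin{split}
\int_S(\overline K_k-K^0)\,g_x^+&\geqslant\int_SP_x\,g_x^+-\delta(x),\\
\int_S(K^0-\underline K_k)\,g_x^-&\geqslant-\int_SP_x\,g_x^--\delta(x).
\end{split}
\end{equation}

\emph{Averaging.} Now put $x=X$. By Theorem~\ref{thm:waist} and \eqref{eq:poincare} we have $\EE r(X)\leqslant2\sqrt{n'}+2\leqslant4\sqrt{n'}\leqslant2^{-9}\sqrt N$. Hence $\EE\delta(X)\leqslant2^{-10}Nw$. A coordinate $X_1$ of $X$ satisfies
\[
t:=\EE[\psi(X_1)\sgn X_1]=\int_0^1\PP(|X_1|>s)\,ds\geqslant\int_0^1(1-s)\,ds=\frac12 .
\]
Lemma~\ref{lem:test} gives $\EE g_X^\pm=1$ on $S$ and
\[
\pm\,\EE\int_SP_X\,g_X^\pm=\frac t{64}\sum_jN_jw_j\geqslant2^{-9}Nw .
\]
We take expectations in \eqref{eq:two} and add the two inequalities. The function $K^0$ cancels, and we obtain $\int_S(\overline K_k-\underline K_k)\geqslant2(2^{-9}-2^{-10})Nw=2^{-9}Nw$.
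\end{proof}

Our first main result follows from this proposition and Lemma~\ref{lem:cover}.

\begin{theorem}\label{thm:main}
Let $n\geqslant2$ and let $\DD$ be one of the classes $\CC$, $\cE$, $\cS$.
\begin{enumerate}[(a)]
\item Every continuous $\kappa:\DD\to\RR^n$ takes a value $k$ with
\[
V_\kappa^{\DD}(k)\geqslant2^{-47}\,\frac{(\log n)^2}{n}.
\]
\item There is a continuous $\kappa:\CC\to\RR^n$ such that
\[
V_\kappa^{\DD}(k)\leqslant4\,\frac{(\log n)^2}{n}\qquad\text{for all }k\in\kappa(\DD).
\]
For $\DD=\CC$ its components can be taken to be values of the copula at fixed points. For $\DD=\cE$ they can be affine weak measures of concordance, one of which is Spearman's footrule. For $\DD=\cS$ they can be measures of concordance, one of which is Gini's gamma.
\end{enumerate}
\end{theorem}

Solving the two inequalities for $n$ gives the price of a prescribed effectiveness.

\begin{corollary}
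On each of the classes $\CC,\cE,\cS$, the least number of continuous functionals whose effectiveness is at least $1-\epsilon$ at all their joint values has order $\epsilon^{-1}\log^2(1/\epsilon)$ as $\epsilon\to0$. The order is the same for weak measures of concordance on $\cE$ and for measures of concordance on $\cS$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) First let $\DD=\CC$. Take the least $\ell$ with $N=N(\ell)\geqslant2^{28}n$. Then $\ell\geqslant24$ and $N\leqslant2^{30}n$. Also $\ell\geqslant\frac12\log n$, since $n\leqslant N\leqslant4^\ell$. We apply Proposition~\ref{prop:key} with $C=\Pi$, $d=1$, $S_1=\II^2$, $c_1=1$, $\ell_1=\ell$, $w=4^{-\ell}$, $G=\RR^N$ and $\zeta^1_z=0$, so that $D_z=B_{\psi(z)}$. It gives a value $k$ with
\begin{equation}\label{eq:all}
V_\kappa(k)\geqslant2^{-9}\frac{(\ell+1)^2}{N}\geqslant2^{-41}\frac{(\log n)^2}{n}.
\end{equation}

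For the other two classes we embed $\CC$ into $\cS\subseteq\cE$. Let $(U_1,U_2)$ have distribution function $C$. To the point $(U_1/4,(1+U_2)/4)$ apply an independent, uniformly chosen element of the four-element group generated by $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(1-u,1-v)$. The result lies in one of four squares of side $\frac14$, one in each row and column of the $4\times4$ grid. So its distribution function $C^*$ is a copula. It is symmetric and radially symmetric, and $C^*(\frac12,\frac12)=\frac12$. By \eqref{eq:betagamma}, $C^*\in\cS$. The map $C\mapsto C^*$ is continuous, and
\[
C^*(u,v)=\tfrac14C(4u,4v-1)\qquad\text{on }[0,\tfrac14]\times[\tfrac14,\tfrac12].
\]
Putting $\kappa^*(C)=\kappa(C^*)$, we get $V^{\DD}_\kappa(k)\geqslant2^{-6}V_{\kappa^*}(k)$ for every value $k$ of $\kappa^*$. It remains to apply \eqref{eq:all} to $\kappa^*$.

(b) For $\ell\geqslant2$ let $\Gamma_\ell$ be the set of vertices of members of $\cR_\ell$ that lie in $(0,1)^2$. Their coordinates have reduced denominators $2^i$ and $2^j$ with $i,j\geqslant1$ and $i+j\leqslant\ell$. So
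\[
\#\Gamma_\ell=\sum_{s=2}^\ell(s-1)2^{s-2}=(\ell-2)2^{\ell-1}+1 .
\]
Take the largest $\ell$ with $\#\Gamma_\ell\leqslant n$. Then $2^{\ell-1}\leqslant n\leqslant(\ell-1)2^\ell$. The values of $C$ on $\Gamma_\ell$ determine $\mu_C(R)$ for all $R\in\cR_\ell$. By Lemma~\ref{lem:cover}, they confine $C$ to a band of volume
\[
\ell\,2^{1-\ell}\leqslant\frac{2\ell(\ell-1)}n\leqslant4\,\frac{(\log n)^2}{n}.
\]
This settles the case $\DD=\CC$, since components may be repeated. For the other classes let $\Gamma'=\{(a,b)\in\Gamma_\ell\mid a\leqslant b\}$. We have $1+\#\Gamma'\leqslant n$, because $n\geqslant2$ and $\Gamma'\neq\Gamma_\ell$ for $\ell\geqslant3$.

For $\DD=\cE$ we use $\phi$ and, for $(a,b)\in\Gamma'$, the functionals
\[
C\mapsto(1-\eta)\phi(C)+\eta\,\frac{C(a,b)+C(b,a)-2ab}{2(M(a,b)-ab)}.
\]
For $0<\eta<1$ they are affine, satisfy (C1), (C2), (C3) and (C5), and vanish at $\Pi$. Since $\phi\geqslant-\frac12$, their values lie in $[-1,1]$ if $\eta$ is small. Together with $\phi$ they determine a symmetric copula on $\Gamma_\ell$.

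For $\DD=\cS$ put $b_p(C)=\frac14\bigl(C+C^t+\widehat C+\widehat C^{\,t}\bigr)(p)$ and $\gamma_\pm=\max\{\pm\gamma,0\}$. We use $\gamma$ and
\[
\kappa_p(C)=\frac{\gamma_+(C)\,b_p(C)-\gamma_-(C)\,b_p(C^{\sigma_1})}{M(p)},\qquad p\in\Gamma'.
\]
The first product has nonnegative nondecreasing factors, and the second has nonnegative nonincreasing factors. So (C2) holds. Properties (C1) and (C4) follow from those of $\gamma$, from the invariance of $b_p$ under $C\mapsto C^t$ and $C\mapsto\widehat C$, and from the identities $(C^t)^{\sigma_1}=(C^{\sigma_2})^t$ and $C^{\sigma_2}=\widehat{C^{\sigma_1}}$. Properties (C3) and (C5) and the bound $|\kappa_p|\leqslant1$ are immediate. If $C\in\cS$, then $C^{\sigma_1}\in\cS$ as well. So these measures determine $C$ on $\Gamma_\ell$ when $\gamma(C)>0$, and $C^{\sigma_1}$ on $\Gamma_\ell$ when $\gamma(C)<0$. As $\Gamma_\ell$ is invariant under $(a,b)\mapsto(1-a,b)$, they determine $C$ on $\Gamma_\ell$ in both cases.
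\end{proof}

\section{Local bounds for affine functionals}

Theorem~\ref{thm:main} does not tell at which value the band is large. In this section we fix a copula $C$ and study
\[
V_n(C)=\inf\bigl\{V_\kappa(\kappa(C))\bigm|\kappa:\CC\to\RR^n\text{ continuous and affine}\bigr\}.
\]
Here the functionals may depend on $C$. Let $c$ be the density of the absolutely continuous part of $\mu_C$, and let
\[
H(C)=\int\sqrt c
\]
be the Hellinger affinity between $C$ and $\Pi$.

\begin{theorem}\label{thm:local}
For every copula $C$,
\[
2^{-46}H(C)^2\leqslant\liminf_{n\to\infty}\frac{n\,V_n(C)}{(\log n)^2}
\leqslant\limsup_{n\to\infty}\frac{n\,V_n(C)}{(\log n)^2}\leqslant64\,H(C)^2 .
\]
The upper estimate remains true if only values of the copula at $n$ points are allowed as functionals.
\end{theorem}

We record two immediate consequences, the second of which also uses Theorem~\ref{thm:main}(b).

\begin{corollary}
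Let $C$ be a copula.
\begin{enumerate}[(i)]
\item We have $V_n(C)=o((\log n)^2/n)$ if and only if $C$ is singular.
\item If $C$ is not singular, then the grids $\Gamma_\ell$, which do not depend on $C$, attain $V_n(C)$ for all large $n$ up to an absolute multiple of $H(C)^{-2}$.
\end{enumerate}
\end{corollary}

A density need not be bounded away from zero on any square. The following lemma moves the perturbations $f_\theta-1$ off the set where it is small.

\begin{lemma}\label{lem:repair}
Let $E\subseteq\II^2$ be a Borel set with $|E|\geqslant1-\eta$, where $\eta\leqslant\frac1{16}$. There is a linear map $T$ from the space of bounded functions with zero margins into itself with the following properties.
\begin{enumerate}[(a)]
\item Every function $T\varphi$ vanishes outside $E$.
\item We have $T(f_\theta-1)\geqslant-100$ for all $\ell$ and all $\theta\in[-1,1]^{\cR_\ell}$.
\item If $\theta$ is random and $\EE f_\theta=1$, then $\EE\|T(f_\theta-1)-(f_\theta-1)\|_1\leqslant340\,\eta$.
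\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_1$ be the set of those $u$, and $E_2$ the set of those $v$, at which the section of $E$ has length at least $\frac78$. Markov's inequality gives $|E_i|\geqslant1-8\eta\geqslant\frac12$. So the complement of $E_0=E\cap(E_1\times E_2)$ has area at most $17\eta$.

Given $\varphi$, let $\varphi_1(u)$ and $\varphi_2(v)$ be the margins of $\varphi\one_{E_0}$, and let $\varphi_0$ be its integral. The function
\[
\bar\varphi(u,v)=\one_{E_1\times E_2}(u,v)\left(\frac{\varphi_1(u)}{|E_2|}+\frac{\varphi_2(v)}{|E_1|}-\frac{\varphi_0}{|E_1||E_2|}\right)
\]
also has margins $\varphi_1$ and $\varphi_2$. For $(u,v)\in E_1\times E_2$ the set
\[
\Omega(u,v)=\{(u',v')\mid(u,v'),\,(u',v),\,(u',v')\in E\}
\]
has area at least $1-\frac18-\frac18-\eta\geqslant\frac12$. For such $(u,v)$ put
\[
\omega(u,v,u',v')=\bar\varphi(u,v)\,\frac{\one_{\Omega(u,v)}(u',v')}{|\Omega(u,v)|},
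\]
and put $\omega=0$ elsewhere. Let $\omega_{ij}$ be the margin of $\omega$ in its $i$th and $j$th variables, in that order. We define
\[
T\varphi=\varphi\one_{E_0}-(\omega_{14}+\omega_{32}-\omega_{34}).
\]
All four terms vanish outside $E$. The bracket has the same margins as $\omega_{12}=\bar\varphi$, so $T\varphi$ has zero margins.

Let $\varphi=f_\theta-1$. Then $|\varphi_0|,|\varphi_1|,|\varphi_2|\leqslant2$, so $|\bar\varphi|\leqslant16$ and $|\omega|\leqslant32$. Thus $T\varphi\geqslant-97$. Next put $\lambda=\int_{\II^2\setminus E_0}|\varphi|$. Since $\varphi$ has zero margins, each of $|\varphi_0|$, $\|\varphi_1\|_1$, $\|\varphi_2\|_1$ is at most $\lambda$. Hence $\|\omega\|_1=\|\bar\varphi\|_1\leqslant3\lambda$ and $\|T\varphi-\varphi\|_1\leqslant10\lambda$. Finally, $\EE|\varphi|\leqslant2$ pointwise, so $\EE\lambda\leqslant34\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
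\emph{The lower estimate.} We may assume that $H(C)>0$. Let $\eta=2^{-46}$ and denote by $c_S$ the mean of $c$ over a dyadic square $S$. Call $S$ \emph{good} if $c_S>0$ and $c\geqslant c_S/2$ on a subset of $S$ of area at least $(1-\eta)|S|$. If $p$ is a Lebesgue point of $c$ with $c(p)>0$, then all small dyadic squares $S\ni p$ are good and $c_S\to c(p)$. By Fatou's lemma there are disjoint good squares $S_1,\dots,S_d$ with $\sum_j\sqrt{c_{S_j}}\,|S_j|\geqslant H(C)/2$. Put
\[
c_j=\frac{c_{S_j}}{200},\qquad\alpha_j=\sqrt{c_j}\,|S_j|,\qquad\alpha=\sum_j\alpha_j\geqslant\frac{H(C)}{32}.
\]

Let $w=(2^{-24}\alpha\,n^{-1}\log n)^2$, and let $\ell_j$ be the least integer with $w_j=\alpha_j^24^{-\ell_j}\leqslant w$. Then $w_j>w/4$. As $n\to\infty$ we have $\ell_j\sim\log n$ and
\[
N\geqslant\sum_j(\ell_j+1)\frac{\alpha_j}{\sqrt w}=(1+o(1))\,2^{24}n .
\]
So $\ell_j\geqslant24$ and $N\geqslant2^{23}n$ for all $n$ beyond a threshold that depends only on $C$. We fix such an $n$.

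Let $T_j$ be the map of Lemma~\ref{lem:repair} for the set $A_j(S_j\cap\{c\geqslant100c_j\})$. For $z\in\RR^N$ put
\[
\varphi_z^j=f_{\psi(z^j)}-1,\qquad\zeta_z^j=T_j\varphi_z^j-\varphi_z^j,\qquad
D_z=C[T_1\varphi_z^1,\dots,T_d\varphi_z^d].
\]
By parts (a) and (b) of the lemma, $D_z$ is a copula. By part (c) and Markov's inequality,
\begin{equation}\label{eq:G1}
\PP\Bigl(\sum_jN_j\|\zeta_X^j\|_1\leqslant2^{-35}N\Bigr)\geqslant\frac34 .
\end{equation}
The functions $\varphi^j_X$ lie in a finite-dimensional space and have expectation zero. As $T_j$ is linear, $\EE D_X=C$.

Now let $\kappa:\CC\to\RR^n$ be continuous and affine, and put $k_0=\kappa(C)$. For each point $p$, the function
\[
k\mapsto\overline K_k(p)-\underline K_k(p)=\max\{D(p)-D'(p)\mid\kappa(D)=\kappa(D')=k\}
\]
is concave, and it is upper semicontinuous because $\CC$ is compact. By integration and Fatou's lemma, $V_\kappa$ has both properties on the compact convex set $\kappa(\CC)$. It is therefore the infimum of its affine majorants. Let $\Lambda\geqslant V_\kappa\geqslant0$ be one of them, and consider the closed convex set
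\[
\DD=\{D\in\CC\mid\Lambda(\kappa(D))\leqslant4\Lambda(k_0)\}.
\]
Since $\EE\Lambda(\kappa(D_X))=\Lambda(k_0)$, we have $\PP(D_X\in\DD)\geqslant\frac34$. In view of \eqref{eq:G1}, the assumptions of Proposition~\ref{prop:key} hold. It gives $k\in\kappa(\DD)$ with
\[
4\Lambda(k_0)\geqslant\Lambda(k)\geqslant V_\kappa(k)\geqslant V^{\DD}_\kappa(k)\geqslant2^{-9}Nw\geqslant2^{-34}\alpha^2\,\frac{(\log n)^2}n .
\]
Taking the infimum over $\Lambda$ we obtain $V_\kappa(k_0)\geqslant2^{-46}H(C)^2(\log n)^2/n$.

\emph{The upper estimate.} Fix $q\geqslant1$ and divide $\II^2$ into dyadic squares $S$ of side $2^{-q}$. Put $\beta_S=\sqrt{\mu_C(S)|S|}$ and $H_q=\sum_S\beta_S$. For large $n$ we prescribe the values of the copula at two sets of points.

The first set divides every interior edge of the squares into $\lfloor n/4^{q+1}\rfloor$ equal parts. It includes all interior corners and has at most $n/2$ points in $(0,1)^2$. For the second set, whenever $\beta_S>0$, take the largest $\ell_S$ with $N(\ell_S)\leqslant n\beta_S/(8H_q)$, and use all vertices of the members of $\cR_{\ell_S}$ rescaled to $S$. These are at most $\sum4N(\ell_S)\leqslant n/2$ points. For large $n$ we have $2\leqslant\ell_S+1\leqslant\log n$ and $N(\ell_S)\geqslant n\beta_S/(32H_q)$.

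Let $D$ be a copula that agrees with $C$ at all these points. If $(a,b)$ lies in the square $S$ with lower left corner $(a_0,b_0)$, then
\[
D(a,b)=\mu_D([a_0,a)\times[b_0,b))+D(a_0,b)+D(a,b_0)-D(a_0,b_0).
\]
Since copulas are Lipschitz, the last three terms are determined up to $O(1/n)$, with a constant depending on $q$. The first term vanishes if $\beta_S=0$. Otherwise Lemma~\ref{lem:cover} confines it to a band whose volume over $S$ is
\[
\beta_S^2\,\ell_S\,2^{1-\ell_S}\leqslant\frac{2\beta_S^2(\ell_S+1)^2}{N(\ell_S)}\leqslant64\,\beta_SH_q\frac{(\log n)^2}{n}.
\]
Summing over $S$, we see that the upper limit in the theorem is at most $64H_q^2$.

Finally, $H_q=\int\sqrt{c^{(q)}}$, where $c^{(q)}=\mu_C(S)/|S|$ on $S$. By Lebesgue's differentiation theorem $c^{(q)}\to c$ almost everywhere. The functions $\sqrt{c^{(q)}}$ are bounded in $L^2$, hence uniformly integrable, so $H_q\to H(C)$.
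\end{proof}

\section{Comparison of local bounds}

We have $H(C)\leqslant1$, with equality only for $C=\Pi$. So, up to an absolute factor, independence is asymptotically the hardest case for affine functionals. This agrees with \cite[Table~1]{KKMO}, where the effectiveness of the footrule and of gamma is lowest at or near the value zero.

A regular grid is far from optimal. For $B\in\CC$ and an integer $r\geqslant2$, define a copula by
\[
D_B(u,v)=\frac{iv+B(ru-i,v)}{r}\qquad\text{for }\frac ir\leqslant u\leqslant\frac{i+1}r,\quad 0\leqslant i<r.
\]
Both $D_M$ and $D_W$ agree with $\Pi$ at the $n=(r-1)^2$ interior points $(i/r,j/r)$, and $\int(D_M-D_W)=1/(6r)$. At independence, the effectiveness of these $n$ values is therefore at most $1-1/(\sqrt n+1)$.

Continuity is needed in Theorem~\ref{thm:main}(a), since $\CC$ admits a Borel injection into $\RR$. In Theorem~\ref{thm:local}, affine functionals cannot be replaced by monotone ones. Indeed, $\int\max\{D-C,0\}$ and $\int\min\{D-C,0\}$ are monotone and continuous in $D$, and they vanish together only at $D=C$.

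Some restriction of the class of copulas is needed in Theorem~\ref{thm:main}(b) once the axioms of concordance are imposed. No weak measure of concordance separates $C$ from $C^t$. No measure of concordance separates $C$ from $\widehat C$ either, and all measures of concordance vanish at both $\Pi$ and $\frac12(M+W)$. On the whole of $\CC$, the worst-case volume for such measures does not even tend to zero.

Our lower constants are very small and we have not optimized them. The theorems determine orders of magnitude and give no useful numerical information for a handful of measures. We do not know whether the upper and lower limits in Theorem~\ref{thm:local} coincide.

\end{document}
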